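# A Short Proof of Identifiability for Unsupervised Symmetry Group Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns one matrix for each of its actions can use these matrices to sort the actions into the direct factors of the symmetry group of its environment. Dang-Nhu, Annabi and Argentieri (2026) proved that a thresholded pseudo-distance achieves this once the training loss is small. We give a shorter proof of their theorem. It rests on two elementary inequalities, and replaces their volume estimate in latent space with one application of Cauchy–Schwarz. The argument covers both the threshold of their theorem and the one used in their experiments. It also allows actions to have fixed points, and gives a success criterion in which the latent dimension does not appear.

## 1 Introduction

A disentangled representation stores each factor of variation in its own part of the latent space, where it can be read or modified separately. Such a representation cannot be identified from passive observations without further assumptions (Locatello et al., 2019). Higgins et al. (2018) define the factors through a direct product decomposition of the group of environment transformations, and Caselles-Dupré et al. (2019) showed that learning in this framework requires interaction.

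Dang-Nhu et al. (2026) recover the decomposition itself from interaction. They train an auto-encoder with linear latent dynamics, and then check which short relations the learned matrices nearly satisfy. Their main result, Theorem 2 of their paper, says that this check eventually tells whether two actions lie in the same factor. To our knowledge, theirs is the only previous proof.

This paper makes three contributions:

- We prove that theorem, with the same pseudo-distance and threshold, by a short argument that uses no auxiliary result beyond the triangle and Cauchy–Schwarz inequalities.
- We remove an unstated requirement of the earlier proof, namely that a false relation fails at *every* state, and determine exactly the environments in which the conclusion holds.
- We read off from the proof a guarantee at finite loss, which includes the threshold used in practice.

## 2 Preliminaries

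A group $G=G_1\times\cdots\times G_K$ acts on a finite set $\mathcal W$ of states, and we regard each factor $G_k$ as a subgroup. The action is *faithful* if only the identity fixes all states, and *free* if only the identity fixes any state. The agent has a finite nonempty set of actions $\mathcal G\subset G$ and sees observations $b(w)\in\mathbb R^n$.

An *Action-based VAE* (A-VAE) consists of an encoder $h$ with values in $\mathbb R^d$, a measurable decoder $\mu:\mathbb R^d\to\mathbb R^n$, and a matrix $A_g\in\mathbb R^{d\times d}$ for each $g\in\mathcal G$. Write $f=h\circ b$, and let $q_w$ be the density of $\mathcal N(f(w),\sigma^2I)$. With Euclidean norms, the loss is

$$
\mathcal L=\sum_{w\in\mathcal W,\ g\in\mathcal G}\nu(w,g)\Big[\lambda\|A_gf(w)-f(g\cdot w)\|^2+\ell(g\cdot w)\Big],
\qquad
\ell(w)=\int\|b(w)-\mu(z)\|^2q_w(z)\,dz. \tag{1}
$$

Here $\lambda>0$, and $\nu(w,g)$ is the frequency of a transition in the dataset. The dataset is *complete* if all these frequencies are positive. In that case each state has probability at least some $p>0$ under the data distribution, whose expectation we denote by $\mathbb E_w$. Set

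$$
R=\max_w\ell(w),\quad
\varepsilon=\max_{w,g}\|A_gf(w)-f(g\cdot w)\|,\quad
r=\max_g\|A_g\|_{\mathrm{op}},\quad
\eta=\varepsilon\Big(1+\sum_{i=0}^Mr^i\Big), \tag{2}
$$

where $M\ge1$ is a fixed integer.

For a word $s=g_k\cdots g_1$ with letters in $\mathcal G$, put $A_s=A_{g_k}\cdots A_{g_1}$. The word acts on $\mathcal W$ through its product in $G$.

**Definition 1.** A *test* for two actions $g,g'$ is a pair of words $(s,t)$ of one of the forms

$$
(g,\,u^mg'),\quad(g,\,g'u^m),\quad(g',\,u^mg),\quad(g',\,gu^m),\qquad u\in\mathcal G,\ 1\le m\le M.
$$

The pseudo-distance between the two actions is

$$
d_G(g,g')=\min_{\text{tests }(s,t)}\mathbb E_w\|(A_s-A_t)f(w)\|. \tag{3}
$$

The loss $\mathcal L$, the threshold $\eta$ and the pseudo-distance $d_G$ are those of Dang-Nhu et al. (2026).

## 3 Related Work

*Forward-VAE* (Caselles-Dupré et al., 2019) and the method of Quessard et al. (2020) learn action matrices of a prescribed form. For the *Homomorphism AutoEncoder*, Keurti et al. (2023) show that exact minimizers of a prediction loss and a reconstruction loss give a group representation. With fixed Gaussian noise, distinct observations can never be reconstructed perfectly, so the A-VAE calls for an argument about approximate minimizers.

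Dang-Nhu et al. (2026, Appendix C) supply one in three propositions. The first describes the factors through relations between actions. The second shows that the least distance $\delta$ between codes tends to infinity, by bounding Gaussian densities from below on a ball placed between two codes. The third bounds $d_G$ from above and from below under the margin condition $\delta>2\eta$. We owe to their proof the roles of the two loss terms and of the direct product. Our Step 1 is their telescoping estimate in recursive form.

*Two-point lower bounds* in statistics express that no estimator is accurate under two overlapping distributions with different parameters (Le Cam, 1973). Measuring the overlap by the affinity $\int\sqrt{qq'}$ of Bhattacharyya (1943) is classical. See Ibragimov and Has'minskii (1981), and for recent versions Derumigny and Schmidt-Hieber (2023) and Takatsu and Kuchibhotla (2024). Our Step 2 applies this known device to the decoder, viewed as an estimator of the observation, and we prove the form that we need.

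## 4 Methods

The proof has three steps:

1. The action loss bounds the gap between a residual $(A_s-A_t)f(w)$ and the difference of codes $f(s\cdot w)-f(t\cdot w)$.
2. The reconstruction loss bounds a difference of observations in terms of the difference of their codes.
3. A test below the threshold must therefore hold exactly at every state. Such a relation cannot link two different factors.

### 4.1 Assumptions

We use the three assumptions of Dang-Nhu et al. (2026).

**Assumption 1.** Distinct states have distinct observations. Thus $\gamma=\min_{v\ne w}\|b(v)-b(w)\|>0$, with $\gamma=\infty$ if there is only one state.

**Assumption 2.** Each action lies in some factor $G_k$.

**Assumption 3.** If two distinct actions lie in a common factor, then one of their tests $(s,t)$ satisfies $s=t$ in $G$.

We also keep their conventions on training, given in their Appendix C. A *training run* is a sequence of models for which $\sigma>0$, $\lambda$ and the dataset are fixed and the entries of the matrices $A_g$ stay bounded. Convergence of the loss to its minimum means $\mathcal L\to0$. Appendix B shows that the bound on the matrices and the limit $0$ are both needed.

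### 4.2 Identifiability

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\mathcal W$ is finite, that the dataset is complete, and that $\mathcal L\to0$ along a training run. Fix $T>0$. From some point of the run onward, $\eta\le T$, and for all $\tau\in[\eta,T]$ and all distinct $g,g'\in\mathcal G$, the statements*

- *(a) $g$ and $g'$ lie in a common factor,*
- *(b) some test $(s,t)$ for $g,g'$ satisfies $s\cdot w=t\cdot w$ for all $w\in\mathcal W$,*
- *(c) $d_G(g,g')\le\tau$*

*satisfy* (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c). *If $G$ acts faithfully, all three are equivalent.*

The complete proof is in Appendix A.1. The equivalence of (a) and (c) for $\tau=\eta$ is Theorem 2 of Dang-Nhu et al. (2026).

Their statement does not mention faithfulness, but some condition of this kind is unavoidable (Appendix B.1). Their proof uses one in the inequality $\delta\le\|f(g\cdot w)-f(u^mg'\cdot w)\|$, which it applies at every state for actions in different factors. This is valid when $G$ acts freely, but can fail when it acts faithfully. For example, let $\mathfrak S_3\times\mathfrak S_3$ act on $\{1,2,3\}^2$, and take $u=g$, $m=1$ and a state fixed by a transposition $g'$.

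Theorem 1 loses no valid case of their statement, because (b) $\Leftrightarrow$ (c) does not require faithfulness. Their conclusion follows in every environment where (b) implies (a). In any other environment it fails throughout training, since (b) forces $d_G(g,g')\le\eta$ for every model.

## 5 Results

### 5.1 Comparison of the proofs

| Part of the argument | Dang-Nhu et al. (2026) | This paper |
|---|---|---|
| Reconstruction loss | Passage from $L^2$ to $L^1$, an auxiliary ball and its volume, a density lower bound, and inversion of that bound | One triangle inequality, integrated with Cauchy–Schwarz |
| Action loss | Separate upper and lower estimates | One inequality for both directions |
| Group theory | Two cases, written for one form of relation | A count of coordinates, for all four forms |
| A false relation must fail | At every state | At one state |

### 5.2 Action clustering at finite loss

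Convergence enters the proof only through one inequality, so it can be replaced by a condition on a single model.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that the dataset is complete, and that $G$ acts faithfully on the finite set $\mathcal W$. Then* (a) *and* (c) *are equivalent for any model and any $\tau\ge\eta$ such that*

$$
2\sqrt R\,\exp\!\Big(\frac{(\tau/p+\eta)^2}{8\sigma^2}\Big)<\gamma. \tag{4}
$$

*If $G$ acts freely, $p$ may be replaced by $1$. In both cases, complete-linkage clustering with threshold $\tau$ partitions the non-identity actions according to their factors.*

The proof is in Appendix A.2. Dang-Nhu et al. run their experiments with $\tau=\sigma$, a value they selected empirically. Theorem 1 covers this choice. For a free action, Corollary 1 shows that it succeeds as soon as $\eta\le\sigma$ and $R\le\gamma^2/11$, because $4\exp(1)<11$.

## 6 Conclusion

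Identifiability of the decomposition follows from two inequalities, one for each term of the loss. Together they show that the learned matrices pass exactly those tests that hold in the environment. The group structure is needed only to interpret the tests.

Like the original theorem, ours assumes a complete dataset and says nothing about whether the optimizer reaches a small loss. The success reported by Dang-Nhu et al. on partial datasets remains outside its scope.

## A Proofs

### A.1 Proof of Theorem 1

**(Step 1) From matrices to codes.** For $u\in\mathcal G$, $w\in\mathcal W$ and $z\in\mathbb R^d$,

$$\|A_uz-f(u\cdot w)\|\le r\|z-f(w)\|+\varepsilon .$$

Applying this letter by letter gives $\|A_sf(w)-f(s\cdot w)\|\le\varepsilon(1+r+\dots+r^{k-1})$ for a word $s$ of length $k$. The words of a test have lengths $1$ and at most $M+1$. Hence, for every test $(s,t)$ and every state $w$,

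$$
\big\|(A_s-A_t)f(w)-\big(f(s\cdot w)-f(t\cdot w)\big)\big\|\le\eta. \tag{5}
$$

**(Step 2) From codes to observations.** Let $v,w\in\mathcal W$. Multiply the inequality

$$\|b(v)-b(w)\|\le\|b(v)-\mu(z)\|+\|b(w)-\mu(z)\|$$

by $\sqrt{q_v(z)q_w(z)}$ and integrate over $z$. By Cauchy–Schwarz, the two terms on the right contribute at most $\sqrt{\ell(v)}$ and $\sqrt{\ell(w)}$. On the left, completing the square shows that $\sqrt{q_vq_w}$ is $\exp\!\big(-\|f(v)-f(w)\|^2/(8\sigma^2)\big)$ times the density of $\mathcal N\big(\tfrac{f(v)+f(w)}2,\sigma^2I\big)$. Therefore

$$
\|b(v)-b(w)\|\le2\sqrt R\,\exp\!\Big(\frac{\|f(v)-f(w)\|^2}{8\sigma^2}\Big). \tag{6}
$$

**(Step 3) The implications.** All terms of (1) are nonnegative with fixed positive weights, and every state has the form $g\cdot w$. So $\varepsilon\to0$ and $R\to0$, and $\eta\to0$ because $r$ is bounded. From some point onward, then, $\eta\le T$ and (4) holds for all $\tau\in[\eta,T]$.

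(a) $\Rightarrow$ (b). This follows from Assumption 3.

(b) $\Rightarrow$ (c). For the test in (b), inequality (5) reads $\|(A_s-A_t)f(w)\|\le\eta$ for all $w$. Hence $d_G(g,g')\le\eta\le\tau$.

(c) $\Rightarrow$ (b). Take a test attaining the minimum in (3). At every state, $\|(A_s-A_t)f(w)\|\le\tau/p$, so (5) gives $\|f(s\cdot w)-f(t\cdot w)\|\le\tau/p+\eta$. By (6) and (4), $\|b(s\cdot w)-b(t\cdot w)\|<\gamma$. Hence $s\cdot w=t\cdot w$.

(b) $\Rightarrow$ (a), when $G$ acts faithfully. Now $s=t$ in $G$, so $u^m$ is a product of $g^{\pm1}$ and $g'^{\mp1}$ in some order. If $g$ and $g'$ shared no factor, then by Assumption 2 they would be non-identity elements of two different factors. The product would then have two nontrivial coordinates, whereas $u^m$ has at most one. $\qquad\blacksquare$

### A.2 Proof of Corollary 1

The implications in Step 3 use nothing about the model except $\tau\ge\eta$ and (4). This gives the first claim.

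If $G$ acts freely, run the proof of (c) $\Rightarrow$ (b) at a single state where $\|(A_s-A_t)f(w)\|$ is at most its mean, and hence at most $\tau$. Condition (4) with $p=1$ gives $s\cdot w=t\cdot w$ at that state. Freeness then gives $s=t$ in $G$.

Complete linkage starts from singletons and merges two clusters only if all distances between them are at most $\tau$. The actions in a cluster therefore share a factor pairwise. A non-identity action lies in exactly one factor, so each cluster lies within one factor. The procedure does not stop while two clusters lie in the same factor, which proves the last claim. $\qquad\blacksquare$

## B Necessity of the conditions

### B.1 Assumptions 1–3 are not enough for unfaithful actions

Let $\mathcal W=\mathbb Z/3\mathbb Z$ with $b$ injective, and give the agent the two moves $w\mapsto w+1$ and $w\mapsto w+2$. These moves can arise in two ways:

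- $G=\mathbb Z/3\mathbb Z$ has a single factor, and $\mathcal G=\{1,2\}$.
- $G=(\mathbb Z/3\mathbb Z)^2$ acts by $(i,j)\cdot w=w+i+j$, and $\mathcal G=\{(1,0),(0,2)\}$.

Both environments satisfy Assumptions 1–3 and produce the same data. The two actions share a factor only in the first, so no procedure is correct on both.

### B.2 A vanishing loss is not enough for unbounded matrices

Let $G=\mathbb Z/3\mathbb Z\times\mathbb Z/2\mathbb Z$ act on $\mathcal W=G$ by translation, with $b$ injective. Let $a$ and $c$ generate the two factors, and take $\mathcal G=\{a,a^{-1},c\}$ and $M=1$. Assumptions 1–3 hold, since $a^{-1}=aa$.

Let $(e_w)$ be the standard basis of $\mathbb R^{\mathcal W}$, and define $P_ge_w=e_{g\cdot w}$. Put $\kappa_a=\kappa_{a^{-1}}=1$ and $\kappa_c=0$. For $N\ge2$, define a model on the latent space $\mathbb R^{\mathcal W}\times\mathbb R$ by

$$
f(w)=(Ne_w,0),\qquad A_g(y,\zeta)=\Big(P_gy,\ \kappa_gN^{-2}\sum_vy_v+N^3\zeta\Big).
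$$

Decode each point to the observation of its nearest code. Then $R\to0$ and $\varepsilon=1/N\to0$ as $N\to\infty$, so $\mathcal L\to0$. Moreover,

$$
A_gf(w)=(Ne_{g\cdot w},\ \kappa_g/N),\qquad A_uA_gf(w)=(Ne_{ug\cdot w},\ \kappa_u/N+\kappa_gN^2).
$$

Consider a test for $a,a^{-1}$. If $u=c$, the first components of its two sides are at distance $\sqrt2N$ at every state. If $u=a^{\pm1}$, the last coordinates differ by $N^2\ge\sqrt2N$. On the other hand, the test $(a,ac)$ for $a,c$ has residual exactly $\sqrt2N$. Thus

$$d_G(a,c)\le\sqrt2N\le d_G(a,a^{-1}),$$

and no threshold classifies both pairs correctly.

### B.3 Convergence to a positive infimum is not enough

If the architecture admits only the encoder $h=0$, then $d_G$ vanishes identically, however well the loss is minimized. The condition $\mathcal L\to0$ excludes such architectures. It can be met in any finite environment with $b$ injective, given enough capacity: take $f(w)=Ne_w$, $A_g=P_g$ and the nearest-code decoder, and let $N\to\infty$.
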